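# The Asymptotic Cost of Small Eigenvalues in Augmented Krylov and Other Matrix-Vector Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many matrix-vector products a few eigenvalues near zero must cost a linear solver, allowing all randomized adaptive algorithms in exact complex arithmetic. The spectrum lies in a compact set $E$ with asymptotic convergence factor $e^{-g}\in(0,1)$, apart from $k$ small eigenvalues of modulus at least $\eta$. We fix $E$, $k$ and a sufficiently small tolerance, let $L=\log(1/\eta)$ grow, and take the order of the matrix between $L^3$ and $e^{o(L)}$.

If the eigenvector condition number may be as large as a fixed $K>1$, the best worst-case count without the adjoint is $(k/g+o(1))L$, and full GMRES attains it. For normal matrices we give an adjoint-free method that needs at most $(1/g+(k-1)/h+o(1))L$ products. Here $h\ge 2g$ is the analogue of $g$ for polynomials in $z$ and $\bar z$. If $E$ satisfies a Markov inequality, the coefficient $1/h$ of $k$ is optimal, even among methods that use the adjoint. On a family of normal matrices of order $n$, the new method takes $O(\sqrt n\log n)$ products, whereas GMRES can need $n-\sqrt n$.

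## 1 Introduction

A few eigenvalues close to the origin can delay a Krylov subspace method for

$$Ax=b \tag{1}$$

by a large number of steps. The usual remedies enlarge the Krylov subspace $K_m$ by a subspace $\mathcal W$, made of approximate eigenvectors [13] or of Krylov vectors generated from random starting vectors. Saad [15] analyzed both in one framework. He bounded the residual by that of a deflated system, plus a term proportional to the gap $\Theta(U,A\mathcal W)$, where $U$ is the invariant subspace of the small eigenvalues. He also showed that block methods achieve the deflated rate. These bounds do not charge for $\mathcal W$. In his experiment, where all the work was counted, unrestarted GMRES was the fastest method.

This raises the question of whether any scheme can remove the small eigenvalues with fewer products than full GMRES. We show that the answer depends on normality. Let $L=\log(1/\eta)$, where $\eta$ bounds the small eigenvalues from below, and let $g$ and $h$ be the growth rates defined in (2). In the limit (4), and for sufficiently small tolerances, the results are as follows.

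- If any fixed amount of nonnormality is allowed, each small eigenvalue costs every adjoint-free algorithm $L/g$ products in the worst case. Full GMRES is therefore optimal, including the constant (Theorem 4.2).
- For normal matrices, finding the invariant subspace without the adjoint still costs $L/g$ products per eigenvalue (Theorem 4.1). But the system can be solved without this subspace, and each eigenvalue after the first then costs at most $L/h$ products (Corollary 2.1). The ratio $h/g$ is at least two and can be arbitrarily large or infinite.
- If $E$ satisfies a Markov inequality, no algorithm for normal matrices pays less than $L/h$ per eigenvalue, even with the adjoint (Theorem 3.1).

The residual bound behind the second statement is nonasymptotic. In Section 5 it yields a quadratic saving over GMRES, up to a logarithm, for matrices with condition number $O(\sqrt n)$.

Upper bounds for the delay caused by outlying eigenvalues are classical [1, 5, 11]. So is the worst-case optimality of Krylov methods among deterministic algorithms [14]. For randomized algorithms, lower bounds in terms of the condition number were proved in [4, 10, 16], and spectra in annular sectors are treated in [6]. The bound for outliers in [10] concerns $k$ large singular values, which add a cost of order $k$. For symmetric eigenvalue problems, it is shown in [17], up to constants, that the cost of an invariant subspace is proportional to its dimension. Random augmentation is known to reduce the number of passes over a positive definite matrix [7], which is a different measure of cost. We know of no earlier sharp bound on the cost of small eigenvalues for randomized algorithms and complex spectra.

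Some notation is needed. The space $\mathbb P_m$ consists of the polynomials of degree at most $m$, and $\mathbb P_m^*$ of those with $q(0)=1$. Let $\mathbb Q_d$ be the span of the functions $\bar z^{\,i}z^j$, $0\le i,j\le d$. The set $E$ is a compact subset of the closed unit disk with $0\notin E$, and $\|\cdot\|_E$ is the maximum norm on $E$. Define

$$g=\sup_{m\ge1}\ \sup_{q\in\mathbb P_m^*}\frac1m\log\frac1{\|q\|_E},\qquad h=\sup_{d\ge1}\ \sup_{\phi\in\mathbb Q_d,\ \phi(0)=1}\frac1d\log\frac1{\|\phi\|_E}. \tag{2}$$

We assume that $0<g<\infty$. Then $g$ is the value at the origin of the Green function of $E$, and $e^{-g}$ is the convergence factor of the deflated system [11]. The number $h$ is a value of an extremal function of the kind studied in [3]. It may be infinite, in which case $1/h=0$. The choice $\phi=|q|^2$ shows that $h\ge2g$. By definition,

$$|q(0)|\le e^{mg}\|q\|_E\quad(q\in\mathbb P_m),\qquad |\phi(0)|\le e^{dh}\|\phi\|_E\quad(\phi\in\mathbb Q_d,\ h<\infty). \tag{3}$$

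For $K\ge1$, let $\mathcal A_K$ be the class of complex $n\times n$ matrices $X\Lambda X^{-1}$, with $\Lambda$ diagonal and $\|X\|\|X^{-1}\|\le K$, whose eigenvalues lie in $E$ with at most $k$ exceptions. The exceptions are counted with multiplicity, are called *outliers*, and satisfy $\eta\le|\lambda|\le\sqrt\eta$. Thus $\mathcal A_1$ consists of normal matrices. Asymptotic statements about these classes refer to the limit

$$E,\ k\ge1,\ K,\ \epsilon\ \text{ fixed},\qquad L=\log(1/\eta)\to\infty,\qquad L^3\le n\le e^{o(L)}. \tag{4}$$

An *algorithm* receives $b$, obtains products $Av_1,\dots,Av_N$, and returns a vector $x$. Each $v_t$, and $x$, is an arbitrary Borel function of $b$, of the earlier products, and of random coins. Storage and all other arithmetic are free. Products with $A^H$ are excluded unless we say otherwise. The algorithm *solves* a class if, for each $A$ in it and each $b$, it achieves $\|b-Ax\|\le\epsilon\|b\|$ with probability at least $1/2$. We write $N_K$ for the least $N$ with which $\mathcal A_K$ can be solved.

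Unmarked norms are 2-norms, and $\sigma_i$ is the $i$-th largest singular value. A *Gaussian* matrix or vector has independent entries with density $e^{-|z|^2}/\pi$.

## 2 Deflation without Eigenvectors

The analysis of block methods in [15, Section 4] rests on an auxiliary vector. If $G$ is the starting block and $Z$ is a basis of the left invariant subspace of the outliers, then

$$x_0=G\,(Z^HAG)^{-1}Z^Hb \tag{5}$$

leaves a residual with no component in $U$. From this initial guess, a single GMRES sequence converges at the deflated rate. In [15] the vector (5) is only a device of proof, since $Z$ is unknown.

Formula (5), however, requires only $k$ coefficients. For a normal matrix and $\phi=\sum\phi_{ij}\bar z^{\,i}z^j$, we have

$$G^H\phi(A)\,G=\sum_{i,j}\phi_{ij}\,(A^iG)^H(A^jG).$$

The right-hand side involves no product with $A^H$. If $\phi$ is negligible on $E$, it depends only on the components of $G$ in $U$. The degree of such a $\phi$ can be much lower than the degree at which the Krylov subspace contains good eigenvectors.

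Polynomials in $z$ and $\bar z$ have been used before for normal matrices, in methods that apply $A^H$ [12]. The pattern of a block phase that yields coefficients, followed by a single-vector phase, also occurs in the block Wiedemann algorithm [9].

The following algorithm takes a unit vector $b$, a tolerance $\epsilon\in(0,1)$, integers $k$ and $m$, a polynomial $\phi\in\mathbb Q_d$, and a number $\zeta>0$.

**ALGORITHM 2.1** *Deflation from inner products*

1. Draw a Gaussian $n\times k$ matrix $\Gamma$ and set $G:=be_1^T+\epsilon\,\Gamma/(10\sqrt{nk})$.
2. Compute $AG,\dots,A^{d+1}G$.
3. Form $M_l:=\sum_{i,j}\phi_{ij}(A^iG)^H(A^{j+l}G)$ for $l=0,1$.
4. Find the $y\in\mathbb C^k$ that minimizes $\|M_0e_1-M_1y\|^2+\zeta^2\|G\|^4\|y\|^2$.
5. Return the result $x$ of $m$ GMRES steps for $Ax=Ge_1$, started from $x_0:=Gy$.

With $r_0=Ge_1-AGy$, the vectors $A^jr_0$ for $j\le d$ are available from step 2. The total number of products is therefore

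$$k(d+1)+\max\{m-d,0\}. \tag{6}$$

We need a standard estimate.

**Lemma 2.1** *Let $F$ be a fixed $k\times k$ matrix and $\Gamma$ a Gaussian one. Then $\Pr[\sigma_{\min}(F+\Gamma)\le\tau]\le k^2\tau^2$.*

**Proof.** If $\sigma_{\min}\le\tau$, some column is within $\sqrt k\,\tau$ of the span of the others. Given the others, the inner product of a column with a unit normal to their span is a shifted Gaussian scalar. Its modulus is at most $\sqrt k\,\tau$ with probability at most $k\tau^2$. Now sum over the columns. ∎

**Theorem 2.1** *Let $A$ be normal, with $\|A\|\le1$ and $\|A^{-1}\|\le1/\eta$, and designate at most $k$ of its eigenvalues as outliers. Assume that $|\phi|\ge1$ at the outliers and $|\phi|\le\zeta$ at the other eigenvalues. Assume also that some $q\in\mathbb P_m^*$ satisfies $|q|\le c_m$ at the outliers and $|q|\le s_m$ at the other eigenvalues. Put $\chi=100\,k^{3/2}n^{1/2}/\epsilon$. Then, with probability at least $0.9$, Algorithm 2.1 returns $x$ with*

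$$\|b-Ax\|\le\frac\epsilon2+\frac{\chi}{\eta}\,\bigl(8s_m+14\chi\zeta c_m\bigr). \tag{7}$$

**Proof.** Let $Z$ contain orthonormal eigenvectors for the $k'\le k$ outliers, so that $AZ=Z\Lambda_0$. Put $\gamma=\|G\|$ and $\sigma=\sigma_{k'}(Z^HG)$. If $k'=0$, omit the terms containing $Z$ and take $y_*=0$ below.

Markov's inequality gives $\|\Gamma\|_F\le5\sqrt{nk}$ with probability at least $24/25$. Lemma 2.1, applied to $k'$ columns of $Z^HG$, gives $\sigma\ge\epsilon/(50k^{3/2}n^{1/2})$ with probability at least $24/25$. When both hold,

$$\|Ge_1-b\|\le\epsilon/2,\qquad\gamma\le2,\qquad\gamma/\sigma\le\chi .$$

For any $y$, let $r(y)=Ge_1-AGy$, so that $\|r(y)\|\le\gamma(1+\|y\|)$. Set $\mu=\zeta\gamma^2$. Since $A$ is normal,

$$M_0e_1-M_1y=G^H\phi(A)\,r(y)=(Z^HG)^H\phi(\Lambda_0)\,Z^Hr(y)+e(y), \tag{8}$$

where $\|e(y)\|\le\mu(1+\|y\|)$.

Let $y_*$ be the minimum-norm solution of $Z^HGy=\Lambda_0^{-1}Z^HGe_1$. Then $Z^Hr(y_*)=0$ and $\|y_*\|\le R$, where $R=\chi/\eta\ge1$. By (8), the function minimized in step 4 is at most $5\mu^2R^2$ at $y_*$. The computed $y$ therefore satisfies

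$$\|y\|\le3R,\qquad\|M_0e_1-M_1y\|\le3\mu R .$$

It follows that $\|r_0\|\le8R$. Using (8) again, we get $\sigma\|Z^Hr_0\|\le7\mu R$, so $\|Z^Hr_0\|\le14\zeta\chi R$. The residual in step 5 is at most

$$\|q(A)r_0\|\le s_m\|r_0\|+c_m\|Z^Hr_0\|.$$

Adding $\|Ge_1-b\|$ gives (7). ∎

**Corollary 2.1** *In the limit (4), for every $\epsilon\in(0,1)$,*

$$N_1\le\Bigl(\frac1g+\frac{k-1}h+o(1)\Bigr)L .$$

**Proof.** Fix $\alpha>0$, $g'\in(0,g)$ and $h'\in(g',h)$. By (2), there are $q_0\in\mathbb P^*_{m_0}$ and $\phi_0\in\mathbb Q_{d_0}$ with

$$\|q_0\|_E\le e^{-m_0g'},\qquad\|\phi_0\|_E\le e^{-d_0h'},\qquad|\phi_0(0)|>1 .$$

Let $q$ and $\phi$ be powers of $q_0$ and $\phi_0$, with $m=(1+\alpha)L/g'+O(1)$ and $d=(1+\alpha)L/h'+O(1)$, so that we may take $s_m=\zeta=\eta^{1+\alpha}$. For small $\eta$ we have $|\phi|\ge1$ at the outliers, and $c_m=(1+O(\sqrt\eta))^m=O(1)$. As $\chi=e^{o(L)}$, the second term in (7) tends to zero. The count (6) equals $m+(k-1)d+k$. Let $\alpha\to0$, $g'\to g$ and $h'\to h$. ∎

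## 3 A Lower Bound for Normal Matrices

In this section, each product may be taken with either $A$ or $A^H$.

### 3.1 Basic result

We compare problems obtained by deleting one eigenvalue from a common list. The probability that an algorithm succeeds turns out to be a polynomial in the deleted eigenvalue. This is in the spirit of the polynomial method for query complexity [2].

Take pairs $(\lambda_i,\mu_i)$, $i=0,\dots,n$, with $\lambda_i\in\mathbb C$ and weights $\mu_i\ge0$. *Problem $j$* is the random system

$$A=Q\,\mathrm{diag}(\lambda_i)_{i\ne j}\,Q^H,\qquad b=Q\,(\sqrt{\mu_i}\,\xi_i)_{i\ne j},$$

where $Q$ is a Haar unitary matrix and $\xi$ is an independent Gaussian vector.

**Lemma 3.1** *Consider an algorithm that uses $N$ products with $A$ or $A^H$, and an event determined by its coins, by $b$, and by these products. Let $P_j$ be the probability of the event in Problem $j$. Then there are $\phi,\psi\in\mathbb Q_N$ such that*

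$$P_j=\phi(\lambda_j)+\mu_j\psi(\lambda_j),\qquad j=0,\dots,n. \tag{9}$$

**Proof.** Let $(c_j)$ annihilate all vectors of the form (9). It suffices to show that $\sum c_jP_j=0$. Write $\mathbb E_j$ for the expectation in Problem $j$.

We first treat vectors chosen in advance. Let $X$ and $Y$ be independent Gaussian matrices with $N$ columns in all, and put

$$W=[\,b,\ X,\ AX,\ Y,\ A^HY\,].$$

The rows of $Q^HW$ are independent. The row with index $i$ is a Gaussian row of length $N+1$, multiplied by the block diagonal matrix

$$D_i=\mathrm{diag}\bigl(\sqrt{\mu_i},\ [\,I,\ \lambda_iI\,],\ [\,I,\ \bar\lambda_iI\,]\bigr).$$

For a Hermitian matrix $H$, put $f_i=\det(I-\mathrm i\,D_iHD_i^H)\neq0$. The characteristic function of $W^HW$ is

$$\mathbb E_j\exp\bigl(\mathrm i\,\mathrm{tr}(HW^HW)\bigr)=\prod_{i\ne j}\frac1{f_i}=\frac{f_j}{f_0f_1\cdots f_n}.$$

In the determinant $f_j$, each of the last $N$ rows contributes at most one factor $\lambda_j$ or $\bar\lambda_j$, according to its block. The column with the same index contributes at most one conjugate factor. The first row and column contribute $\mu_j$ at most once. Hence $(f_j)$ has the form (9), and the combination $\sum c_j\,\mathrm{Law}_j(W^HW)$ vanishes.

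The law of $W$ is invariant under left multiplication by unitary matrices. Given $W^HW$, the matrix $W$ is thus uniform on a single orbit, whatever $j$ may be. So $\sum c_j\,\mathrm{Law}_j(W)=0$ as well. Since $X$ and $Y$ are independent of $(A,b)$, every bounded continuous $F$ satisfies

$$\sum_jc_j\,\mathbb E_j\,F(b,AX,A^HY)=0 \tag{10}$$

for almost every fixed $(X,Y)$. By continuity this holds for all $(X,Y)$. It then extends to bounded Borel functions $F$.

Now consider an adaptive algorithm. Fix its coins. By splitting the event into $2^N$ parts, we may also fix which steps use $A$ and which use $A^H$. We show that $\sum c_j\mathbb E_jF=0$ for every bounded Borel function $F$ of $b$ and the products.

Suppose first that the maps selecting the $v_t$ take finitely many values. Then $F$ is a finite sum, over the possible sequences $(v_1,\dots,v_N)$, of terms supported on the event that this sequence is selected. Each term depends only on $b$ and on the products with those fixed vectors, so (10) applies.

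Suppose next that the maps and $F$ are continuous. Round the $v_t$ to finite grids of increasing extent and fineness, and use dominated convergence.

In general, Lusin's theorem provides continuous replacements for the maps and for $F$, with the same bound on $|F|$. They can be chosen to agree with the originals along the original run with probability arbitrarily close to one, in all $n+1$ problems. On that event the two runs coincide, which proves the claim. ∎

### 3.2 The cost of an outlier

We call $E$ a *Markov set* if there are constants $C$ and $a$ such that

$$\|\partial_x\phi\|_E\le Cd^{\,a}\|\phi\|_E\qquad\text{for all }d\ge1,\ \phi\in\mathbb Q_d,$$

where $\partial_x$ is the derivative in the real direction. Note that $\partial_x$ maps $\mathbb Q_d$ into itself. Nondegenerate real intervals and compact convex sets with interior points have this property [18], and so do their finite unions.

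**Theorem 3.1** *Let $E$ be a Markov set and let $\epsilon^2\le1/(8k\,2^k)$. In the limit (4), every algorithm that solves $\mathcal A_1$ uses at least $(k/h-o(1))L$ products, even if products with $A^H$ are allowed.*

**Proof.** Add the product $Ax$, so that success is an event of the kind considered in Lemma 3.1. Let $N$ be the resulting count. We may assume that $h<\infty$ and $N=O(L)$.

The restriction of $\mathbb Q_N$ to $E$ has dimension $J\le(N+1)^2$. Choose $J$ points of $E$ that maximize the modulus of the interpolation determinant. Their Lagrange functions are bounded by one on $E$. Thus the norm on $E$ of a member of $\mathbb Q_N$ is at most $J$ times its largest modulus at these points.

Form a list of $n+1$ pairs as follows. Take $(\lambda_j,\mu_j)=(j\eta,1)$ for $j=0,\dots,k$. Take each of the $J$ points twice, with weights $0$ and $1/J$. Fill the remaining places with points of $E$ of weight zero. This is possible because $n\ge L^3$.

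Problem $0$ belongs to $\mathcal A_1$, so $P_0\ge1/2$. For $1\le j\le k$, the matrix of Problem $j$ has the eigenvalue zero, and every residual has norm at least $|\xi_0|$. Success then requires $|\xi_0|^2\le2\epsilon^2S$, where $S=\|b\|^2-|\xi_0|^2$ is independent of $\xi_0$ and has mean $k$. Hence $P_j\le2k\epsilon^2$.

Let $\phi$ and $\psi$ be as in (9), and put $F=\phi+\psi$. Then $F(j\eta)=P_j$ for $j\le k$, so

$$\frac14\le\Bigl|\sum_{j=0}^k(-1)^j\binom kjF(j\eta)\Bigr|\le\eta^k\max_{0\le t\le k\eta}|\partial_x^kF(t)| . \tag{11}$$

All the $P_j$ lie in $[0,1]$. At the $J$ chosen points this gives $|\phi|\le1$ and $|\psi|\le J$, so $\|F\|_E\le J(J+1)$. With $M=CN^a$, the Markov property and (3) yield

$$|\partial_x^lF(0)|\le e^{Nh}M^lJ(J+1)\qquad\text{for all }l .$$

By Taylor expansion, the right-hand side of (11) is at most $(\eta M)^ke^{k\eta M}e^{Nh}J(J+1)$. Taking logarithms gives $Nh\ge kL-O(\log L)$. ∎

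## 4 Invariant Subspaces and the Nonnormal Case

We return to algorithms that use only products with $A$. We first bound the cost of finding the invariant subspace. We then show that a small amount of nonnormality forces every solver to find it.

### 4.1 A random test problem

Consider an algorithm with $N=O(L)$ products. Let $\Xi$ be a set of $N+1$ Fekete points of $E$, so that their Lagrange polynomials are bounded by one on $E$. Let $B$ be a diagonal matrix of order $n-k$ with entries in $\Xi$, each occurring at least $N+1$ times. Then $\|B^{-1}\|=O(1)$. With $D=\mathrm{diag}(2,4,\dots,2k)$ and a constant $\delta\in[0,1]$, define

$$\hat A=\begin{pmatrix}\eta A_0&C\\0&B\end{pmatrix},\qquad A_0=D+\delta\Gamma_0,\qquad C=\frac\delta n\Gamma_1,\qquad\hat b=\begin{pmatrix}\beta\\ \beta'/n\end{pmatrix}. \tag{12}$$

Here $\Gamma=[\Gamma_0,\Gamma_1]$, $\beta$ and $\beta'$ are independent and Gaussian. Vectors are partitioned accordingly as $(u,w)$, with $u\in\mathbb C^k$. The algorithm is run on $A=Q\hat AQ^H$ and $b=Q\hat b$, where $Q$ is an independent Haar unitary matrix. Put $\hat v_t=Q^Hv_t$.

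We generate $Q$ as the run proceeds, as in [8]. Given its values on a subspace, a Haar matrix is a uniformly distributed isometry between the two orthogonal complements. So when $v_t$ has a component outside the image fixed so far, the preimage of that component can be taken along the projection of a new Gaussian vector $\omega_t$ on the complement of the domain fixed so far. The images of $\hat b$ and of the new components of the $\hat A\hat v_t$ are generated in the same way, from further independent Gaussian vectors. This construction gives

$$\hat v_t\in\mathrm{span}\{\hat b,\ \omega_1,\dots,\omega_t,\ \hat A\hat v_1,\dots,\hat A\hat v_{t-1}\}, \tag{13}$$

and $\hat v_t$ depends on $\hat A$ only through $\hat A\hat v_1,\dots,\hat A\hat v_{t-1}$.

Let $G=[\hat b,\omega_1,\dots,\omega_N]$. For $z\in\Xi$, let $G_z$ consist of the rows of $G$ in which $B$ has the entry $z$. Define $\mathcal R$ to be the event that the following three conditions hold:

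1. $\|A_0-D\|\le1/2$, and $A_0$ has an eigenvector matrix with condition number at most $\sqrt K$.
2. $\|C\|\le n^{-1/4}$, $\|\beta'/n\|\le n^{-1/4}$, and $\|G\|\le n$.
3. $\sigma_{\min}(G_z)\ge n^{-2}$ for all $z\in\Xi$.

If $K=1$ we take $\delta=0$, and the first condition is automatic. If $K>1$ we fix $\delta=\delta(k,K)>0$ so small that it has probability at least $0.99$. This is possible because $D$ has simple eigenvalues. The second condition has probability $1-o(1)$, by Markov's inequality. Each $G_z$ is Gaussian except that its first column is divided by $n$. By Lemma 2.1, applied to square submatrices, the third condition fails with probability at most $(N+1)^3/n^2=o(1)$.

On $\mathcal R$, the matrix $Y=-\sum_{j\ge0}(\eta A_0)^jCB^{-j-1}$ has norm $o(1)$ and satisfies

$$[\,I,\ Y\,]\,\hat A=\eta A_0\,[\,I,\ Y\,]. \tag{14}$$

Thus $\hat A$ is block diagonalized by a matrix with condition number $1+o(1)$, which is the identity if $\delta=0$. For small $\eta$, the event $\mathcal R$ therefore implies $A\in\mathcal A_K$.

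### 4.2 The cost of the invariant subspace

**Lemma 4.1** *Suppose that $\mathcal R$ holds, and that $\mathrm{span}\{\hat v_1,\dots,\hat v_N\}$ contains a subspace of dimension $k$ whose vectors satisfy*

$$\|w\|\le n\eta\,\|u\|. \tag{15}$$

*Then $Ng\ge kL-O(\log n)$.*

**Proof.** For a polynomial $p$ of degree at most $N$ with values in $\mathbb C^{N+1}$, define

$$p\circ G=\sum_jp_j(\hat A)\,Ge_j,\qquad\|p\|^2=\sum_{z\in\Xi}\|p(z)\|^2 .$$

All singular values below refer to this norm. If $p\circ G=(u,w)$, then $w$ is made up of the vectors $G_zp(z)$, so $\|p\|\le n^2\|w\|$.

Let $\mathcal P_0$ be the space of constants. By (13), we can write $\hat v_t=p^{(t)}\circ G$, where

$$p^{(t)}\in\mathcal P_{t-1},\qquad\mathcal P_t=\mathcal P_{t-1}+\mathrm{span}\{zp^{(t)}\}.$$

Put $\mathcal V=\mathrm{span}\{p^{(1)},\dots,p^{(N)}\}$. Then $\mathcal V\subset\mathcal P_N=\mathcal P_0\oplus z\mathcal V$. Let

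$$\mathcal Dp=\bigl(p(0),\ p-p(0)\bigr)$$

be the corresponding map from $\mathcal P_N$ to $\mathcal P_0\times z\mathcal V$, where the two factors are taken to be orthogonal. We bound $\prod_{i\le k}\sigma_i(\mathcal D)$ from both sides.

*Lower bound.* Define $Tp=[\,I,\ Y\,](p\circ G)=u+Yw$. Let $\tau_1\ge\dots\ge\tau_k$ be the singular values of $T$ on $\mathcal V$. On the subspace where (15) holds,

$$\|Tp\|\ge\frac{\|u\|}2\ge\frac{\|p\|}{2n^3\eta},$$

so $\tau_k\ge1/(2n^3\eta)$.

By (14), $T(zp)=\eta A_0Tp$. Division by $z$ has norm $O(1)$. Hence the $i$-th singular value of $T$ on $z\mathcal V$ is $O(\eta\tau_i)$. On $\mathcal P_0$, the norm of $T$ is at most $2n$. So the map $T'(p,p')=Tp+Tp'$ on $\mathcal P_0\times z\mathcal V$ satisfies

$$\sigma_i(T')\le2n+O(\eta\tau_i)\le5n^4\eta\,\tau_i .$$

On $\mathcal P_N$ we have $T=T'\mathcal D$, and the singular values of $T$ there are at least the $\tau_i$. The product of the $k$ largest singular values is submultiplicative. Therefore

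$$\prod_{i\le k}\sigma_i(\mathcal D)\ge(5n^4\eta)^{-k}. \tag{16}$$

*Upper bound.* For $f_1,\dots,f_r\in\mathcal P_t$ and constant vectors $y_1,\dots,y_r$, the polynomial

$$\pi(z)=\det[\,y_i^Hf_j(z)\,]$$

has degree at most $t$. Indeed, write $f_j=f_j'+c_jzp^{(t)}$ with $f_j'\in\mathcal P_{t-1}$, and expand by columns. Terms containing $zp^{(t)}$ twice vanish. Terms containing it once are $z$ times a determinant formed from $\mathcal P_{t-1}$. The claim follows by induction on $t$.

Let $\theta_i$ be the singular values of the map $p\mapsto p(0)$ from $\mathcal P_N$ to $\mathbb C^{N+1}$. Take the $f_j$ and $y_i$ to be its $r$ leading right and left singular vectors. Then $|\pi(0)|=\theta_1\cdots\theta_r$. Lagrange interpolation at $\Xi$ gives $\|f_j(z)\|\le\sqrt{N+1}$ on $E$. By Hadamard's inequality and (3),

$$\theta_1\cdots\theta_r\le(N+1)^{r/2}e^{Ng}.$$

Since $\mathcal Dp=(0,p)+(p(0),-p(0))$ in $\mathcal P_N\times\mathcal P_N$, we have

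$$\sigma_i(\mathcal D)\le1+\sqrt{2(N+1)}\,\theta_i\le3\sqrt{N+1}\,\max\{1,\theta_i\}.$$

Hence $\prod_{i\le k}\sigma_i(\mathcal D)\le(3N+3)^ke^{Ng}$. Comparison with (16) proves the lemma. ∎

The essential point is that $\pi$ has degree at most $N$, rather than $rN$, however the algorithm combines its vectors.

Recall that the gap $\Theta$ between two subspaces is the norm of the difference of their orthogonal projectors.

**Theorem 4.1** *The following hold in the limit (4), for algorithms that use only products with $A$.*

*(a) Suppose that, for every $b$ and every $A\in\mathcal A_1$ with $k$ outliers, an algorithm returns with probability at least $1/2$ a basis of a subspace $\mathcal W$ such that $\Theta(U,A\mathcal W)\le1/2$. Then it uses at least $(k/g-o(1))L$ products.*

*(b) If $\epsilon\le1/2$, then $N_1\ge(1/g-o(1))L$.*

**Proof.** We may assume $O(L)$ products, and use (12) with $\delta=0$.

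For (a), the gap condition implies $\dim\mathcal W=k$. Append the $k$ products with the returned basis. Every $(u,w)\in Q^H\mathcal W$ satisfies $\|Bw\|\le\|\eta Du\|$, and hence (15) for large $n$. So Lemma 4.1 applies with positive probability.

For (b), use (12) with a single outlier, and append the product $Ax$. With probability $1/2-o(1)$, the algorithm succeeds, $\mathcal R$ holds, and $|\beta|\ge2n^{-1/4}$. The residual is then at most $0.6|\beta|$. So $Q^Hx=(u,w)$ satisfies $2\eta|u|\ge0.4|\beta|$ and $\|Bw\|\le1.1|\beta|$. Again (15) holds, and Lemma 4.1 applies with $k=1$. ∎

For a Markov set and small $\epsilon$, Corollary 2.1 and Theorems 3.1 and 4.1 combine to give

$$\max\Bigl\{\frac1g,\ \frac kh\Bigr\}-o(1)\ \le\ \frac{N_1}L\ \le\ \frac1g+\frac{k-1}h+o(1). \tag{17}$$

The two constants agree when $k=1$ or $h=\infty$, and in these cases the Markov property is not needed. Their ratio is always below two and tends to one as $k$ grows. We have not determined the exact constant for each fixed $k$.

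### 4.3 Optimality of full GMRES

When $\delta>0$, the term $Cw$ in a product hides the term $\eta A_0u$, unless the algorithm has made $w$ extremely small. The next lemma shows that a solver must do so in all $k$ directions.

**Lemma 4.2** *Let $K>1$. There is $\epsilon_0=\epsilon_0(E,k,K)>0$ with the following property. Suppose an algorithm solves $\mathcal A_K$ with tolerance $\epsilon\le\epsilon_0$, using $N=O(L)$ products, the last of which is $Ax$. Then, for small $\eta$, the hypotheses of Lemma 4.1 hold with probability at least $0.4$.*

**Proof.** In this proof, constants depend only on $E$, $k$ and $K$. Let $\Sigma=\mathrm{diag}(\eta I_k,\ n^{-1}I_{n-k})$. For $v=(u,w)$,

$$\hat Av=(\eta Du+\delta\,\Gamma\Sigma v,\ Bw).$$

Let $\mathcal F$ be the $\sigma$-field generated by the coins, by $\hat b$, by the Gaussian vectors used to construct $Q$, and by the products $\hat A\hat v_t$. The run observes $\Gamma$ only through its products with the vectors $\Sigma\hat v_t$, each of which is chosen before its product is seen. Let $\mathcal Z$ be the span of these vectors. Conditionally on $\mathcal F$, the restriction of $\Gamma$ to $\mathcal Z^\perp$ is therefore still Gaussian.

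Let $\mathcal G$ be the event that every unit vector of the form $(u,0)$ is within $1/2$ of $\mathcal Z$. On $\mathcal G$, the projection of $\mathbb C^k\times\{0\}$ onto $\mathcal Z$ has dimension $k$. In each of its vectors, the second block is no longer than the first. Multiplication by $\Sigma^{-1}$ gives (15). It remains to show that $\Pr(\mathcal G\cap\mathcal R)\ge0.4$.

Outside $\mathcal G$, there is an $\mathcal F$-measurable unit vector $f=(f_0,f_1)\perp\mathcal Z$ with $\|f_0\|>1/2$. Put $\xi=\Gamma f$, and let $\mathcal F'$ be generated by $\mathcal F$ and $\Gamma(I-ff^H)$. Then $\xi$ is Gaussian conditionally on $\mathcal F'$, and

$$A_0=A_1+\delta\,\xi f_0^H$$

with $A_1$ measurable with respect to $\mathcal F'$.

Write $Q^Hx=(u,w)$. For a constant $R$, let $\mathcal B\in\mathcal F'$ be the event that $\mathcal G$ fails, the residual meets the tolerance, and

$$\|\hat b\|\le R,\qquad\eta\|u\|\le R,\qquad\|A_1\|\le R. \tag{18}$$

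Let $\mathcal S$ be the event $\sigma_{\min}(A_0)\le\epsilon$. We estimate $\Pr(\mathcal B\cap\mathcal S)$ in two ways.

On $\mathcal B$, choose a unit vector $y$ orthogonal to $A_1(f_0^\perp)$. Then $y^HA_1=\alpha f_0^H$ with $|\alpha|\le2R$, so

$$\|y^HA_0\|\le|\alpha+\delta\,y^H\xi| .$$

Given $\mathcal F'$, the right-hand side is at most $\epsilon$ with probability at least $c_1\epsilon^2$, for a constant $c_1>0$. Thus

$$\Pr(\mathcal B\cap\mathcal S)\ge c_1\epsilon^2\Pr(\mathcal B). \tag{19}$$

Next, let $y_0$ be a unit left singular vector for $\sigma_{\min}(A_0)$, chosen as a function of $A_0$ alone. If $(r_1,r_2)=\hat b-\hat A(u,w)$, then

$$\beta-CB^{-1}\beta'/n=\eta A_0u+r_1-CB^{-1}r_2 .$$

On $\mathcal B\cap\mathcal S$ this gives

$$|y_0^H(\beta-CB^{-1}\beta'/n)|\le\epsilon R\,(2+\|CB^{-1}\|). \tag{20}$$

Given $\Gamma$ and $\beta'$, the scalar $y_0^H\beta$ is Gaussian. So (20) has conditional probability at most the square of its right-hand side. Moreover, $C$ is independent of $A_0$, $\mathbb E\|CB^{-1}\|^2=O(1)$, and $\Pr(\mathcal S)\le(k\epsilon/\delta)^2$ by Lemma 2.1. Hence $\Pr(\mathcal B\cap\mathcal S)\le c_2\epsilon^4$. With (19), we obtain

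$$\Pr(\mathcal B)\le(c_2/c_1)\,\epsilon^2. \tag{21}$$

Finally, for small $\eta$, the probability that the algorithm succeeds and $\mathcal R$ holds is at least $0.48$. On this event $\|A_0^{-1}\|\le2/3$ and $\|Cw\|=o(1)\|\hat b\|$, so $\eta\|u\|\le2\|\hat b\|$. If in addition $\mathcal G$ fails, then $\|A_1\|\le2k+1+\|\xi\|$. We can therefore fix $R$ so that the probability of success, $\mathcal R$, and failure of both $\mathcal G$ and (18) is at most $0.03$. Choose $\epsilon_0$ so that (21) is at most $0.05$. Then $\Pr(\mathcal G\cap\mathcal R)\ge0.4$. ∎

**Theorem 4.2** *Let $K>1$ and $\epsilon\le\epsilon_0(E,k,K)$. In the limit (4), the least number of products with $A$ with which a randomized adaptive algorithm solves $\mathcal A_K$ is*

$$N_K=\Bigl(\frac kg+o(1)\Bigr)L .$$

*Full GMRES attains this count.*

**Proof.**  The lower bound follows from Lemmas 4.2 and 4.1, since $\log n=o(L)$.

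For the upper bound we use the classical argument [1, 5]. Take $g'<g$ and $q_0$ as in the proof of Corollary 2.1, and let

$$q(z)=q_0(z)^j\prod_i(1-z/\lambda_i),$$

where the product is over the outliers. Then $\|q(A)\|\le Ke^{-jm_0g'}(2/\eta)^k$. So GMRES meets the tolerance within $kL/g'+O(1)$ steps. Let $g'\to g$. ∎

The worst-case GMRES residual for $X\Lambda X^{-1}$ is at most $\|X\|\|X^{-1}\|$ times that for $\Lambda$. By Theorem 4.2, GMRES therefore needs $(k/g+o(1))L$ steps on the normal class as well, for small $\epsilon$. Comparing with (17), we see that for $k\ge2$ it is not optimal there, and that the optimal constant jumps at $K=1$.

## 5 Examples

The numbers $g$ and $h$ are easily compared in three cases.

1. If $E$ is real, then $h=2g$, because $\mathbb Q_d$ restricts to $\mathbb P_{2d}$ on the real axis.

2. If $E$ is the disk $|1-2z|\le\rho$ with $0<\rho<1$, then $g=\log(1/\rho)$ and $h=2\,\mathrm{arccosh}(1/\rho)$. Indeed, $T_{2d}(|1-2z|/\rho)$ belongs to $\mathbb Q_d$, where $T_{2d}$ is the Chebyshev polynomial, and restriction to the real axis shows that it is extremal. For $\rho=1-10^{-4}$, each additional outlier costs GMRES about $10^4L$ products, and it costs Algorithm 2.1 about $35L$.

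3. If $E$ lies on a real algebraic curve that misses the origin, then $h=\infty$. To leading order, $k$ outliers then cost no more than one.

In the third case the saving does not depend on the limit (4), as the following example shows. Let $k\ge2$, $n=k^2+k$ and $\rho=1-1/k$. Consider any normal matrix $A$ with the eigenvalues

$$1-\rho\,e^{2\pi\mathrm ij/k^2}\quad(1\le j\le k^2),\qquad\frac{e^{2\pi\mathrm ij/k}}{100k}\quad(1\le j\le k). \tag{22}$$

Its condition number is at most $200\sqrt n$.

**Proposition 5.1** *Let $A$ be normal with the spectrum (22), and let $0<\epsilon<1$. For every unit vector $b$, Algorithm 2.1 with suitable parameters reaches the tolerance $\epsilon$ with probability at least $0.9$, using $O(\sqrt n\,\log(n/\epsilon))$ products with $A$. For some unit vector $b$, the residual of GMRES with a zero initial guess exceeds $2/3$ at every step $m<n-k$.*

**Proof.** The polynomial $|1-z|^2-\rho^2\in\mathbb Q_1$ vanishes on the first group in (22), and nowhere on the second. Let $\phi$ be a multiple of it with $|\phi|\ge1$ on the second group, and let $q=(1-z)^m$. Apply Theorem 2.1 to $A/2$, with both polynomials rescaled accordingly. We may take $s_m=e^{-m/k}$ and $\zeta$ as small as we wish. Thus $m=O(k\log(n/\epsilon))$ suffices, and the count (6) is at most $2k+m$.

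For GMRES, give $b$ the component $1/(\sqrt2\,k)$ along each eigenvector of the first group, and $1/\sqrt{2k}$ along each eigenvector of the second. Let $q\in\mathbb P_m^*$ with $m<k^2$, and put $t=\|q(A)b\|$.

Expand $q=\sum_ja_j((1-z)/\rho)^j$. Parseval's identity on the first group gives $\sum|a_j|^2\le2t^2$. On the circle $|z|=1/k$, therefore,

$$|q(z)|\le\sqrt2\,t\,k\Bigl(\frac{k+1}{k-1}\Bigr)^{k^2}\le\sqrt2\,t\,k\,9^k .$$

The average of $q$ over the second group involves only the Taylor coefficients of orders $0,k,2k,\dots$. By Cauchy's estimate, it differs from $q(0)=1$ by at most

$$2\sqrt2\,t\,k\,(0.09)^k\le0.05\,t .$$

By the Cauchy–Schwarz inequality, the same average has modulus at most $\sqrt2\,t$. Hence $1\le(\sqrt2+0.05)\,t$, and so $t>2/3$. ∎

All counts above are for exact arithmetic. Step 3 of Algorithm 2.1 relies on cancellation, and we have not analyzed its behavior under rounding. The optimal constant for $K>1$ when the adjoint is available is also left open.
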